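# Compositional Reasoning in $\log\log n$ Layers with Attention and Linear RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers, RNNs and chain of thought each pay a different price for evaluating a tree of sub-questions. Can a combination of architectures do substantially better? We show that it can. A hybrid of attention and linear recurrent layers solves every Compositional Reasoning Question of size $n$ over a fixed label set with $O(\log\log n)$ layers. It uses no chain of thought, no padding, and no negative eigenvalues. At polylogarithmic width, hardmax attention alone and norm-bounded linear recurrences alone each need $(\log n)^{1-o(1)}$ layers. We also determine the depth of state tracking without negative eigenvalues. For models such as Gated DeltaNet, $(1+o(1))\log_2\log_2 n$ layers are necessary and sufficient to multiply $n$ elements of a non-solvable group. All the lower bounds are unconditional.

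## 1 Introduction

Many reasoning problems are trees in which each node combines the answers of its children. Yehudai, Amsel and Bruna [29] formalized them as Compositional Reasoning Questions (CRQs), a class that contains Boolean formula evaluation. They gave three solutions: a transformer with one layer per level of the tree, a nonlinear RNN that reads the nodes one at a time in a special order, and a shallow transformer that generates $n$ chain of thought (CoT) tokens. They closed by raising the possibility that a blend of architectures dominates all three.

We study a blend that is already used in language models. It interleaves attention with linear recurrences, which can be evaluated in parallel. The standard choice of recurrence, Gated DeltaNet [28], has transition matrices with eigenvalues in $[0,1]$. This restriction is regarded as an obstacle even to reasoning along a path [12]. We determine the size of that obstacle, and show that the blend is exponentially shallower than either of its components.

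Our contributions are as follows.

1. In Section 4, we construct a hybrid with $O(\log\log n)$ layers that solves all CRQs of size $n$, whatever the depth of the tree (Theorem 4.1).
2. In Section 5, we prove that linear RNNs of the Gated DeltaNet type need $(1+o(1))\log\log n$ layers to track a non-solvable group, and that this many suffice (Theorems 5.1 and 5.2).
3. In Section 6, we show that removing either kind of layer raises the depth needed for CRQs to nearly $\log n$ (Theorems 6.1 and 6.2).

**Table 1.** Number of layers at polylogarithmic width and precision.

| Task | Architecture | Layers |
|---|---|---|
| CRQs | Hardmax transformer, up to $n^{0.99}$ CoT tokens | $\Omega(\log n/\log\log n)$ |
| CRQs | Linear RNN with norms at most 1, any input order | $\Omega(\log n/(\log\log n)^2)$ |
| CRQs | Hybrid, no CoT | $O(\log\log n)$ |
| Products in $S_5$ | Gated DeltaNet, eigenvalues in $[0,1]$ | $(1+o(1))\log\log n$ |

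## 2 Related Work

**Expressive power of transformers.** Constant-depth log-precision transformers lie in $\mathsf{TC}^0$ [18], so they cannot solve CRQs unless $\mathsf{TC}^0=\mathsf{NC}^1$ [29]. Unconditional bounds are known for hard attention [14], including linear bounds on CoT length [3], and for function composition by causal softmax transformers [6].

**Power of linear RNNs.** Diagonal recurrences lie in $\mathsf{TC}^0$ [19], and at finite precision they track only solvable groups [24]. Grazzi et al. [12] prove that, at finite precision, positive eigenvalues do not suffice for parity. Gated DeltaNet without negative eigenvalues still recognizes all aperiodic languages [23]. With reflections, four layers track any finite group [25]. These results leave open how depth must grow with $n$ when negative eigenvalues are absent. Zubić et al. [30] prove multi-layer lower bounds for composing large function tables. Their communication argument does not apply to our hard instances, in which every interval of the input has a short summary.

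**Hybrid models.** The closest work is that of Merrill et al. [20]. Their constant-depth hybrids evaluate formulas using polynomial padding and negative eigenvalues, and their separation from transformers assumes $\mathsf{TC}^0\ne\mathsf{NC}^1$. We remove the negative eigenvalues. We also remove the padding at depth $O(\log\log n)$, and reduce the padded length to $n^{1+\epsilon}$ at constant depth. Steifer [26] studies scratchpad length in hybrids.

**Borrowed ideas.** Steering a vector by many projections is the quantum Zeno effect [1]. Applying block products with a delay comes from [22, 25]. We use the tree partition of [10] and a self-reduction in the style of [2, 7]. In the lower bounds, we use an inequality for products of projections [13] and the Fourier estimate behind quasirandom groups [11]. Our norm potential resembles arguments for quantum automata [16], and our error squaring resembles the Solovay–Kitaev iteration [8].

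## 3 Problem Formulation and Preliminaries

**Notation.** Logarithms are base 2, and $n$ exceeds a sufficiently large constant. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf e_a$ for standard basis vectors.

### 3.1 Compositional Reasoning Questions

Fix a finite set $\Gamma\subset\mathbb R$ and a dimension $d$, and let $Q=\Gamma^d$.

**Definition 3.1** ([29]). A CRQ is a rooted tree with a label $\mathbf x_v\in Q$ at each node. The answer of a leaf is its label. The answer of any other node $v$ is the answer of a child that has the largest inner product with $\mathbf x_v$, with ties going to the left. The task is to output the answer of the root.

We take all trees to be full binary trees, which costs at most a constant factor in size [29]. Each node is one token, containing its label, its post-order index and the size of its subtree.

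We use two special cases.

*Boolean formulas.* Let $(1,0)$ stand for true and OR, and let $(0,1)$ stand for false and AND [29].

*Word problems.* For a fixed group $G\le S_q$, the task is to output $g_n\cdots g_1$ given $g_1,\dots,g_n\in G$. To express its action as a CRQ, take $\Gamma=\{0,\pm1\}$ and $d=q+1$. Consider a node whose children are the tree built so far and a leaf $\mathbf e_b$. Label it with $-1$ in coordinate $a$, $0$ in coordinate $b$, and $1$ elsewhere. This *move* $[a\to b]$ replaces the answer $\mathbf e_a$ by $\mathbf e_b$ and preserves all other basis vectors. The three moves
$$[a\to q+1],\qquad[b\to a],\qquad[q+1\to b]\tag{1}$$
transpose $a$ and $b$, and $[q+1\to1]$ has no effect on $\mathbf e_1,\dots,\mathbf e_q$. So each permutation takes $3q$ moves. Applying $N$ permutations to $\mathbf e_1$ is therefore a CRQ on a fixed path-like tree with $6qN+1$ nodes.

### 3.2 Attention, linear RNNs and hybrids

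An **attention layer** is a single unmasked hardmax head, as in [29]. Each position receives the value vector of the position whose key scores highest against its query, with ties going to the left.

A **linear recurrent layer** of dimension $D$ computes
$$\mathbf h_0=0,\qquad \mathbf h_t=A_t\mathbf h_{t-1}+\mathbf b_t,\qquad \|A_t\|\le1,\quad\|\mathbf b_t\|\le1 .$$
The dimension $D$ counts the state coordinates of all heads. A **delta-rule head** is the Gated DeltaNet update
$$A_t=\alpha_t(I-\beta_t\mathbf k_t\mathbf k_t^\top),\qquad \mathbf b_t=\beta_tv_t\mathbf k_t,\qquad \alpha_t,\beta_t\in[0,1],\quad \|\mathbf k_t\|=1 .$$

The *record* of a position consists of its input token and everything it has received from earlier layers. Queries, keys, values, $A_t$ and $\mathbf b_t$ are functions of the position and its record. The output is a function of the last position's record. A **linear RNN** is a stack of recurrent layers, and a **hybrid** may contain both kinds of layer.

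In our lower bounds, all these tokenwise functions are arbitrary, and each recurrence may run in either direction. Our constructions use left-to-right recurrences only.

**Precision.** In a *run at precision $p$*, a recurrent layer gives position $t$ a readout within distance $2^{-p}$ of $\mathbf h_t$. A model *solves* a task at precision $p$ if every such run is correct. The answer may therefore not depend on how the recurrence is rounded.

A linear RNN with $\Lambda$-Lipschitz tokenwise maps that is correct with margin $\mu$ in exact arithmetic meets this definition with $p=O(L\log(n\Lambda)+\log(1/\mu))$. Indeed, each of its $L$ layers magnifies an error by a factor polynomial in $n$ and $\Lambda$. Increasing $p$ only helps the model, so our lower bounds assume $p\ge\log n$.

## 4 Hybrids Solve CRQs with Doubly Logarithmic Depth

**Theorem 4.1.** *For every $n$ there is a hybrid with $O(\log\log n)$ layers, embedding dimension $O(\log\log n)$ and $O(\log n)$-bit precision that solves every CRQ with $n$ nodes, given in any order. Each recurrent layer is one delta-rule head of dimension 6. The tokenwise maps are ReLU networks of constant size, and the positional encodings depend only on $n$ and the position.*

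*If the input is padded with blanks to length $n^{1+\epsilon}$, where $0<\epsilon\le1$, then $O(\log(2/\epsilon))$ layers suffice.*

The proof is in Appendix A. Its starting point is that a delta-rule head can perform a permutation with little loss if it is given many steps.

**Lemma 4.2.** *For every $g\in S_q$ and integer $r\ge2$ there are $3qr$ matrices on $\mathbb R^{q+1}$, each equal to $I$ or to $I-\mathbf k\mathbf k^\top$ with $\|\mathbf k\|=1$, whose product maps $\mathbf e_a$ to $c_a\mathbf e_{g(a)}$ for every $a\le q$, where $e^{-9q/r}\le c_a\le1$.*

Suppose the tree has been contracted to $n/\mu$ nodes, so that there are $\mu$ positions per node. Cut it into pieces whose size is a small power of $\mu$. Barrington's theorem turns each piece into a product of permutations. Attention writes this product across the spare positions, slowly enough for Lemma 4.2, and one recurrent layer evaluates all the pieces. A constant number of layers thus raises $\mu$ to $\mu^{1+\Omega(1)}$.

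## 5 Doubly Logarithmic Depth is Necessary and Sufficient for State Tracking

On a path, the inputs already arrive in the order in which they are needed, and no attention is required. Here we find the optimal depth, including its leading constant. The proofs are in Appendix B.

### 5.1 Each layer squares the length

**Theorem 5.1.** *Fix $G\le S_q$, and let $m\ge6q$. There is a linear RNN with $L$ layers of delta-rule heads, dimension $O(m)$ and precision $O(\log m)$ that solves the word problem of $G$ at any given length $n\le m^{2^{L-1}}$.*

Once products of blocks of length $m$ are known, each can be applied slowly while the next block is read. This loses a fraction $O(1/m)$ of the signal, so one more layer can combine $m$ blocks.

### 5.2 No layer can do much more

**Definition.** For $\kappa\ge1$, a matrix $A$ is **$\kappa$-damped** if, for all $\mathbf u$,
$$\|\mathbf u-A\mathbf u\|^2\le\kappa\left(\|\mathbf u\|^2-\|A\mathbf u\|^2\right).$$

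Such a matrix cannot move a vector without shortening it. Symmetric matrices with eigenvalues in $[0,1]$ are 1-damped, which covers Gated DeltaNet, Mamba and gated linear attention. Symmetric matrices with eigenvalues in $[-1+\gamma,1]$ are $(2/\gamma)$-damped. By Cauchy–Schwarz and telescoping, a product of $S$ $\kappa$-damped matrices is $S\kappa$-damped.

**Theorem 5.2.** *For every non-solvable finite group $G$ there is a constant $C$ with the following property. Suppose an $L$-layer linear RNN of dimension $D$ with $\kappa$-damped transitions solves the word problem of $G$ at length $n$ and precision $p\ge\log n$. Then, for every integer $\tau\ge1$,*
$$\log n\le C\,2^L\left(\tau\log(\kappa Dp)+p/2^\tau\right).$$

**Corollary 5.3.** *If $\kappa$, $D$ and $p$ may be polylogarithmic, the least depth for the word problem of a non-solvable group lies between*
$$\log\log n-O(\log\log\log n)\qquad\text{and}\qquad\log\log n+O(1).$$
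*For fixed $L$ and $\kappa$ and logarithmic precision, the least dimension lies between $n^{\Omega(1/(L2^L))}$ and $O(n^{2/2^L})$.*

For the lower bounds, take $\tau=\lceil\log p\rceil$ and $\tau=L+O(1)$ respectively. For the upper bounds, take $m=6q$ and $m=\lceil n^{2/2^L}\rceil$.

The proof of Theorem 5.2 disables one layer at a time. In each block of the input, it finds words that have every possible product in $G$ but act almost identically on the layer's state. That layer then passes no information between blocks, and the blocks become the symbols of a shorter word problem.

## 6 Neither Component Suffices Alone

The proofs for this section are in Appendix C.

### 6.1 Linear RNNs need nearly logarithmic depth

A badly chosen order defeats any RNN with a small state [29]. The next theorem holds for every order. It also allows dense transitions with negative or complex eigenvalues.

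**Theorem 6.1.** *List the $n$ nodes of a complete binary tree in any fixed order. Suppose an $L$-layer linear RNN of dimension $D$, with transitions of norm at most 1, evaluates all Boolean formulas on this tree at precision $p\ge\log n$. Then, for an absolute constant $C$ and every integer $\tau\ge1$,*
$$\log n\le C\,L\left(\tau\log(Dp)+p/2^\tau\right).$$
*In particular, polylogarithmic $D$ and $p$ force $L=\Omega(\log n/(\log\log n)^2)$.*

### 6.2 Hardmax attention needs depth or a long chain of thought

**Theorem 6.2.** *Consider a transformer with $L$ hardmax layers whose hidden vectors and generated tokens have $w\ge\log n$ bits. If it solves all CRQs over $\{0,\pm1\}^3$ with at most $n$ nodes using $T$ CoT tokens, then $(T+1)\,w^{O(L)}\ge n$.*

This is a short consequence of known circuit bounds, and we include it to complete the comparison. It allows the whole sequence to be processed again, without a mask, after each generated token. Thus the $n$ CoT tokens used in [29] are optimal up to polylogarithmic factors in that paper's model.

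## 7 Discussion and Future Work

For CRQs, attention and linear recurrence together are exponentially shallower than either alone. Attention lets a recurrence read a sub-answer many times. The recurrence turns the positions freed by earlier layers into computation. Negative eigenvalues are not needed for this gain, and on a path their absence costs $(1+o(1))\log\log n$ layers.

Several questions remain open. We do not prove that $O(\log\log n)$ is optimal for hybrids. Theorem 4.1 assumes a fixed label set and unmasked attention, and Theorem 6.2 does not cover softmax attention. Our recurrent lower bounds measure absolute precision, so they do not cover states that are renormalized after every step. Finally, we do not know whether training finds the slow permutations of Lemma 4.2.

## A Proofs from Section 4

### A.1 Proof of Lemma 4.2

To implement a move $[a\to b]$, put $\theta_i=i\pi/(2r)$ and
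$$\mathbf u_i=\cos\theta_i\,\mathbf e_a+\sin\theta_i\,\mathbf e_b,\qquad \mathbf k_i=\cos\theta_i\,\mathbf e_b-\sin\theta_i\,\mathbf e_a .$$
Then $(I-\mathbf k_i\mathbf k_i^\top)\mathbf u_{i-1}=\cos(\pi/2r)\,\mathbf u_i$. The projections for $i=1,\dots,r$ therefore send $\mathbf e_a$ to $\cos^r(\pi/2r)\,\mathbf e_b$, and fix $\mathbf e_c$ for $c\ne a,b$. Since $\cos x\ge e^{-x^2}$ on $[0,\pi/4]$, the factor is at least $e^{-3/r}$.

Write $g$ as at most $q$ transpositions and expand each by (1). Starting from any of $\mathbf e_1,\dots,\mathbf e_q$, the target coordinate of each move is zero when that move begins. So there are at most $3q$ moves, each acting as intended. Pad with identity matrices. ∎

### A.2 Contracting a tree

An *expression* is a rooted ordered tree in which each node has $j\le2$ children and carries a table $Q^j\to Q$. A CRQ is an expression, and a table has $b=O(1)$ bits. Let $\sigma(v)$ be the size of the subtree of $v$.

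Fix $s\ge2$ and let $\operatorname{lev}(v)=\lfloor\sigma(v)/s\rfloor$. Call $v$ *critical* if its level is positive and exceeds the level of each child. We *keep* the root, the critical nodes, and the children of critical nodes.

**Lemma A.1.** *An expression with $N$ nodes has at most $6N/s+1$ kept nodes, and only the root is kept if $N<s$. If $v$ is kept but not critical, then one of the following holds.*

1. *$\sigma(v)<s$, and $v$ has no kept proper descendant.*
2. *$v$ has a critical descendant $c$ with $\sigma(v)-\sigma(c)<s$, and the subtree of $c$ contains all kept proper descendants of $v$.*

*Proof.* The level of a node is at least the sum of the levels of its children. We claim that a subtree of level $l\ge1$ has at most $2l-1$ critical nodes. If two children have positive levels $l_1,l_2$, induction gives at most $(2l_1-1)+(2l_2-1)+1\le2l-1$. If only one does, the root adds a critical node only when $l\ge l_1+1$. If none does, there is one critical node. Subtrees of level 0 have none. The count of kept nodes follows.

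If $\operatorname{lev}(v)=0$, the first alternative holds. A non-critical node of positive level has a child of the same level, and its other child, if any, has level 0. Follow children of the same level from $v$ to the first critical node $c$. The equality of levels gives $\sigma(v)-\sigma(c)<s$. No node in the subtree of $v$ but outside that of $c$ is critical, which gives the second alternative. ∎

The kept nodes form an expression with the same value, as follows. A critical node retains its table and children. For any other kept node $v$, define its *piece* to be the post-order list of its subtree, with the subtree of $c$, if present, replaced by one variable. The piece has at most $s$ symbols. It defines a constant or a map $Q\to Q$, which is the new table of $v$.

Identify nodes with their post-order indices, and let $\operatorname{cnt}(t)$ be the number of kept nodes up to $t$. The new index of $v$ is $\operatorname{cnt}(v)$, and its new subtree size is $\operatorname{cnt}(v)-\operatorname{cnt}(v-\sigma(v))$. In the second alternative, $c$ is the last kept node before $v$.

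We evaluate pieces using two published results.

**Fact A.2** ([5, 17]). *For a fixed finite set of operations on a finite set, the value of a postfix expression with at most $s$ symbols is computed by Boolean circuits of fan-in 2 and depth $O(\log s)$.*

**Fact A.3** ([4]). *A Boolean function with a circuit of fan-in 2 and depth $\delta$ is computed by a list of $2^{O(\delta)}$ instructions. Each instruction reads one input bit and selects one of two elements of $S_5$. The product is a 5-cycle when the function is 1, and the identity when it is 0.*

Substitute each element of $Q$ for the variable. Then each bit of the table of a piece has such a program of length $\Lambda=s^{O(1)}$. The program depends only on $s$ and on which bit is wanted. The piece, including its shape, is the program's input.

### A.3 Proof of Theorem 4.1

The following operations each take $O(1)$ layers.

*Local operations.* Constant-size ReLU networks can add and compare polynomially bounded integers, select between bounded numbers according to a bit, and compute any function of $O(1)$ bits.

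*Lookup.* Suppose some positions publish keys $u\in\{1,\dots,n\}$, and each position has a query $a$. The score $2au-u^2$ is largest at the key nearest to $a$ (compare [21]). Positions without a key receive a large penalty. A position can thus fetch the data stored under a given key, and can test whether that key exists. Position $t$ has $t$ and $t^2$ in its positional encoding, so other squares $u^2$ can first be fetched from position $u$. The quantity $\lfloor u/s\rfloor$ is obtained in the same way.

*Counting.* Given bits $v_t$, run a delta-rule head with $\alpha=1$, $\mathbf k=\mathbf e_1$ and $\beta=1/(8n^2)$. Its first coordinate, divided by $\beta$, is within $n^2\beta=1/8$ of $\sum_{j\le t}v_j$. At precision $O(\log n)$, the readout gives this sum to within $1/4$. A comparison detects zero, and otherwise a lookup finds the nearest integer.

**One stage.** We maintain an expression whose $t$-th node in post-order is stored at position $t$, together with $\sigma(t)$. An initial lookup puts the input in this form. Let $N$ be an upper bound on the number of nodes that does not depend on the input.

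The children of $t$, when present, are $t-1$ and $t-1-\sigma(t-1)$. So the operations above find the critical nodes. Each critical node publishes the indices of its children, which identifies the kept nodes. We then compute $\operatorname{cnt}$.

Position $i$ fetches the data of the $i$-th and $(i-1)$-th kept nodes. This gives its new subtree size, and its new table if the node is critical. Otherwise its piece consists of at most two known intervals and a variable. The address of any symbol of the piece then follows by additions and comparisons.

For each $i\le N$ and each of the $b$ table bits, reserve a segment of $675\Lambda^2+1$ consecutive positions. Its first position sets the recurrent state to $\mathbf e_1$, using $\alpha=0$ and $\beta=1$. The others implement the $\Lambda$ instructions by Lemma 4.2, with $q=5$, $r=45\Lambda$ and zero offsets.

The positional encoding of such a position specifies $i$, the bit that its instruction reads, and its two possible transitions. The position fetches the bit with two lookups and selects its transition. After one recurrent layer, the first coordinate at the end of the segment is at least $1/e$ if the product is the identity, and is 0 if the product is a 5-cycle. Rounding the keys $\mathbf k$ and the readout to $O(\log n)$ bits changes this by $o(1)$, so a threshold recovers the bit. Position $i$ collects its $b$ bits, and unneeded segments are ignored.

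The stage uses $O(1)$ layers and $O(1)$ coordinates of the positional encoding. Its segments occupy at most $Ns^{c}$ positions, for an integer constant $c\ge1$. If $N<s$, a single node remains. Otherwise we may replace $N$ by $\lfloor7N/s\rfloor$.

**The number of stages.** Put $\mu=n/N$. In the first stage, take the constant $s=7\cdot14^{2c}$. No segments are needed here, since a position can fetch its whole piece and evaluate it locally. Afterwards $\mu\ge14^{2c}$.

In each later stage, take $s=\lfloor\mu^{1/c}\rfloor$, so that the segments fit in $n$ positions. Either this stage is the last, or $\mu$ is replaced by at least
$$\mu s/7\ \ge\ \mu^{1+1/c}/14\ \ge\ \mu^{1+1/(2c)}.$$
Since $\mu\le n$, there are $O(\log\log n)$ stages. The last position then fetches the answer.

With padding, define $\mu=n^{1+\epsilon}/N$ instead. It starts at $n^\epsilon$ and never exceeds $n^{1+\epsilon}$, so there are $O(\log(2/\epsilon))$ stages. ∎

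## B Proofs from Section 5

### B.1 Proof of Theorem 5.1

A *register* consists of $q$ delta-rule heads of dimension $q+1$. It stores $g$ when head $a$ holds a positive multiple of $\mathbf e_{g(a)}$. A register can be set in one step ($\alpha=0$, $\beta=1$) or held ($\alpha=1$, $\beta=0$). By Lemma 4.2 with $r=\lfloor S/3q\rfloor$, it can be multiplied by a permutation known to $S\ge6q$ consecutive positions. This shrinks the state by a factor no smaller than $e^{-54q^2/S}$.

First suppose $n=m^{2^{L-1}}$. We maintain the following invariant for a partition into blocks of length $S$: the product of each block is known to its last position and to every position of the next block. The first layer achieves this for $S=m$ by keeping the last $2m$ inputs in $2m$ registers.

For the next layer, group the blocks into superblocks of $S$ blocks. Odd superblocks share two registers $X,Y$, and even superblocks share another two. Within a superblock:

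- Set $X$ to the identity at the first position, and hold it through the first block.
- During block $j\ge2$, multiply $X$ by the product of block $j-1$.
- At the last position, set $Y$ to the product of the last block.

Hold both registers throughout the following superblock. The stored multiples are at least $e^{-54q^2}$, so the readouts determine $YX$. This is the invariant for $S^2$. After $L$ layers there is one block.

Dividing all offsets by the square root of the number of heads gives $\|\mathbf b_t\|\le1$ at precision $O(\log m)$. For smaller $n$, imagine identity symbols before the input. At the first real position, set each head directly to the state it would have had. ∎

### B.2 Disabling a layer

This subsection serves both Theorem 5.2 and Theorem 6.1. Let $\mathcal V$ be one of two value sets.

- $\mathcal V$ is a nontrivial finite perfect group, meaning that it equals its commutator subgroup. The *value* of $y\in\mathcal V^K$ is $y_K\cdots y_1$.
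- $\mathcal V=\{0,1\}$. For even $K$, the *value* of $y$ is $\bigvee_i(y_{2i-1}\wedge y_{2i})$.

A **frame** partitions the positions into consecutive intervals, called *cells*, followed by a nonempty *tail*. Each cell has one word for each option $a\in\mathcal V$, and the tail has a fixed word. An assignment $y$ of options to the cells determines an input.

A frame is **$\ell$-local** if runs of the first $\ell$ layers can be chosen on these inputs so that the records in cell $j$ depend only on $y_j$, and the records in the tail are constant. Every frame is 0-local. On an $L$-local frame, the chosen runs all have the same output.

To **merge** a block of consecutive cells is to choose, for each $a\in\mathcal V$, one assignment to the block with value $a$. The block becomes a single cell with these options. Merging preserves $\ell$-locality.

Fix an $\ell$-local frame. In layer $\ell+1$, cell $j$ with option $a$ applies an affine map $\mathbf h\mapsto A_j(a)\mathbf h+\mathbf b_j(a)$. For $0<\lambda\le1/n$, put
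$$M_j(a)=\begin{pmatrix}A_j(a)&\lambda\mathbf b_j(a)\\0&1\end{pmatrix}.$$
A product over consecutive cells has the same form, with an offset of norm at most $n$. Its norm is therefore at most 2. The *gap* of the frame is $\max\|M_j(a)-M_j(a')\|$, and its *linear gap* is $\max\|A_j(a)-A_j(a')\|$. Below, "earlier" and "later" refer to the direction of this layer.

**Lemma B.1.** *An $\ell$-local frame with gap $\eta\le\lambda2^{-p}/(4n)$ is $(\ell+1)$-local.*

*Proof.* Fix a reference assignment $y^0$. The matrices act on vectors $(\lambda\mathbf h,1)$ of norm at most 2. Changing cells one at a time shows that the states entering any cell, or the tail, under $y$ and $y^0$ differ by at most $4n\eta/\lambda\le2^{-p}$.

In each cell and in the tail, choose as readouts the states obtained by running its actual transitions from the entering state under $y^0$. These depend only on that cell's option. They are valid readouts because the transitions have norm at most 1. ∎

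The next lemma says that a short additive summary cannot determine the value of a block.

**Lemma B.2.** *There is a constant $C_{\mathcal V}$ with the following property. Let $0<\delta\le1$, let $K\ge C_{\mathcal V}E\log(2K/\delta)$ be even, and let $\varphi_1,\dots,\varphi_K:\mathcal V\to[-1,1]^E$. Then there are assignments, one of each value, whose sums $\sum_j\varphi_j(y_j)$ agree to within $\delta$ in every coordinate.*

*Proof.* Let $\psi_j$ be $K\varphi_j/\delta$ rounded to the nearest integer vector. It suffices to make $\Psi(y)=\sum_j\psi_j(y_j)$ equal on the chosen assignments. This sum takes at most $R=(5K^2/\delta)^E$ values. For large $C_{\mathcal V}$ we have $2^{K/2}>R|\mathcal V|$.

In the Boolean case, set all even coordinates to 0. Two different settings of the odd coordinates give the same $\Psi$. Suppose they differ at $2i-1$, and change $y_{2i}$ to 1 in both. The sums remain equal and the values now differ.

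In the group case, let $y$ be uniform, and choose $z$ with $\Pr[\Psi=z]\ge1/R$. Every nontrivial irreducible unitary representation $\rho$ of a perfect group has dimension $d_\rho\ge2$. For any function $f$ of modulus 1, Plancherel's identity gives
$$\|\mathbb E_a f(a)\rho(a)\|\le d_\rho^{-1/2}\le2^{-1/2}.$$
Write $\mathbf 1[\Psi=z]=\int_{[0,1]^E}e^{2\pi i\langle\theta,\Psi-z\rangle}d\theta$. By independence of the $y_j$,
$$\big\|\mathbb E\,\mathbf 1[\Psi=z]\,\rho(y_K\cdots y_1)\big\|\le2^{-K/2}.$$
Fourier inversion and $\sum_\rho d_\rho^2=|\mathcal V|$ now give, for every $a$,
$$\Pr[\Psi=z,\ y_K\cdots y_1=a]\ \ge\ \frac1{R|\mathcal V|}-2^{-K/2}>0.\qquad∎$$

**Lemma B.3.** *Suppose the gap is at most $\epsilon\le1$, and $K\ge C_{\mathcal V}(D+1)^2\log(8K(D+1)/\epsilon)$ is even. Then blocks of $K$ cells can be merged so that the gap is at most $9K^2\epsilon^2$.*

*Proof.* Number the cells of a block in the direction of the layer, and fix a reference assignment $y^0$. Let $P_j(y)$ be the product over the cells earlier than $j$. Let $W_j$ be the product over the later cells under $y^0$, and put $F_j(a)=M_j(a)-M_j(y^0_j)$. The matrix of the block is
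$$M(y)=M(y^0)+\sum_jW_jF_j(y_j)P_j(y).$$
Telescoping also gives $\|P_j(y)-P_j(y^0)\|\le4(j-1)\epsilon$. With $\Delta_j(a)=W_jF_j(a)P_j(y^0)$, we obtain
$$\Big\|M(y)-M(y^0)-\sum_j\Delta_j(y_j)\Big\|\le4K^2\epsilon^2,\qquad\|\Delta_j(a)\|\le4\epsilon .$$
Apply Lemma B.2 to the entries of $\Delta_j/(4\epsilon)$, with $\delta=\epsilon/(4(D+1))$. The chosen sums differ by at most $\epsilon^2$ in norm. The new gap is at most $8K^2\epsilon^2+\epsilon^2$. ∎

For the rest of the paper, given $\tau\ge1$, set
$$K=2(Dp)^4,\qquad\xi=\frac{4p}{2^\tau-1},\qquad\epsilon_0=\frac{2^{-\xi}}{9K^2}.$$
Note that $\log(1/\epsilon_0)=O(\log(Dp)+p/2^\tau)$.

**Lemma B.4.** *If an $\ell$-local frame has linear gap at most $\epsilon_0/2$, then $\tau$ rounds of merging blocks of $K$ cells give an $(\ell+1)$-local frame.*

*Proof.* Take $\lambda=\epsilon_0/(4n)$, so that the gap is at most $\epsilon_0$. Put $\epsilon_i=2^{-\xi2^i}/(9K^2)$, which satisfies $\epsilon_{i+1}=9K^2\epsilon_i^2$.

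For $i<\tau$ we have $\xi2^i\le4p$. So the lower bound on $K$ required by Lemma B.3 is $O(D^3p)$. It holds because $p\ge\log n$ is large. After $\tau$ rounds the gap is at most
$$\epsilon_\tau=\epsilon_02^{-4p}\le\frac{\epsilon_02^{-p}}{16n^2}=\frac{\lambda2^{-p}}{4n},$$
and Lemma B.1 applies. ∎

### B.3 Proof of Theorem 5.2

Let $\mathcal V$ be the last term of the derived series of $G$, which is nontrivial and perfect. It remains to make the linear gap small.

**Lemma B.5.** *Suppose the cells of an $\ell$-local frame have length at most $S$, and the transitions of layer $\ell+1$ are $\kappa$-damped. Then blocks of $\lceil4\kappa SD/\epsilon^2\rceil$ cells can be merged so that the linear gap is at most $\epsilon$.*

*Proof.* Put $\eta=\epsilon^2/(4\kappa S)$. Go through a block in the direction of the layer, and let $P$ be the product of the linear parts fixed so far. Initially $P=I$ and $\|P\|_F^2=D$. If some option of the current cell lowers $\|P\|_F^2$ by more than $\eta$, fix that option and continue.

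The block has at least $D/\eta$ cells, so we reach a cell $j$ with no such option. Each $A_j(a)$ is $\kappa S$-damped. Applying this to the columns of $P$ gives
$$\|A_j(a)P-P\|_F^2\le\kappa S\eta=\epsilon^2/4\qquad\text{for all }a .$$
Fix the later cells arbitrarily. As $a$ varies, the value of the block ranges over all of $\mathcal V$, and its linear part varies by at most $\epsilon$. ∎

Lemma B.5 with $\epsilon=\epsilon_0/2$, followed by Lemma B.4, turns an $\ell$-local frame with cells of length $S_\ell$ into an $(\ell+1)$-local frame with cells of length
$$S_{\ell+1}=S_\ell\left\lceil16\kappa S_\ell D/\epsilon_0^2\right\rceil K^\tau\le ZS_\ell^2,\qquad Z=17\kappa DK^\tau/\epsilon_0^2 .$$
With $S_0=1$, this gives $S_L\le Z^{2^L}$.

Suppose $n>S_L$. Start with the first $S_L$ positions as cells, and fill the tail with identities. After $L$ steps we have an $L$-local frame with one cell. Its inputs have different products but admit runs with the same output, a contradiction. Hence
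$$\log n\le2^L\log Z=2^L\cdot O\big(\tau\log(\kappa Dp)+p/2^\tau\big).\qquad∎$$

## C Proofs from Section 6

### C.1 Proof of Theorem 6.1

Take $\mathcal V=\{0,1\}$. The following replacement for Lemma B.5 needs no damping, and its block size does not depend on the length of the cells.

**Lemma C.1.** *Let $m=\lfloor D^2\log(4D/\epsilon+1)\rfloor+1$. In an $\ell$-local frame, blocks of $2m\lceil8D/\epsilon^2\rceil$ cells can be merged so that the linear gap is at most $\epsilon$.*

*Proof.* Put $\eta=\epsilon^2/8$, and split a block into segments of $m$ pairs. Go through them in the direction of the layer, maintaining $P$ as before. If some assignment of value 0 to the current segment lowers $\|P\|_F^2$ by more than $\eta$, fix it and continue. We must reach a segment with no such assignment.

For $u\in\{0,1\}^m$, give the earlier cell of pair $i$ the option $u_i$ and the later cell the option 0. This assignment has value 0. Let $W(u)$ be its linear part. The entries of $W(u)P$ lie in $[-1,1]$. By pigeonhole on boxes of side $\epsilon/(2D)$, there are $u\ne u'$ with $\|W(u)P-W(u')P\|_F\le\epsilon/2$.

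Let $i$ be the last index where they differ. Let $U$ and $U'$ be the two products, including $P$, through the earlier cell of pair $i$. Let $V$ be the common product over the rest of the segment, and put $Y=(I-V^\top V)^{1/2}$. Then
$$\|YU\|_F^2=\|U\|_F^2-\|VU\|_F^2\le\|P\|_F^2-\|W(u)P\|_F^2\le\eta,$$
and the same holds for $U'$. Therefore
$$\|U-U'\|_F^2=\|V(U-U')\|_F^2+\|Y(U-U')\|_F^2\le\epsilon^2/4+4\eta\le\epsilon^2 .$$
In both assignments, now give the later cell of pair $i$ the option 1, and all subsequent cells of the block the option 0. The values are $u_i\ne u_i'$, and the linear parts differ by at most $\epsilon$. ∎

Let $K_0$ be this block size for $\epsilon=\epsilon_0/2$. Build a read-once formula $\Phi$ from the bottom up, by repeating the following $L$ times: one OR-of-pairs level with blocks of size $K_0$, then $\tau$ such levels with blocks of size $K$.

Suppose a frame has one cell per variable of $\Phi$, in left-to-right order or its reverse, and the correct answer on it is $\Phi(y)$. Lemmas C.1 and B.4 turn it into an $L$-local frame with one cell. Its two inputs have different answers, a contradiction. It remains to construct such a frame when $n$ is large.

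Discard the leaf in the last position, if there is one. By the Erdős–Szekeres theorem [9], at least $\sqrt{(n-1)/2}$ of the remaining leaves occur in left-to-right order or its reverse. Mark them. Let $H=\log(n+1)$ be the number of levels of the tree.

We claim that a node with at least $2FHs$ marked leaves below it has $F$ disjoint subtrees with at least $s$ marked leaves each. Call a node of its subtree *heavy* if it has at least $s$ marked leaves. If there were fewer than $F$ minimal heavy nodes, there would be fewer than $FH$ heavy nodes. Assign each marked leaf to its lowest heavy ancestor, possibly itself. Each heavy node receives at most $2s$ leaves, for a total below $2FHs$. This proves the claim.

We use the claim to embed $\Phi$ from the top down. For a gate of fan-in $F$, choose $F$ such subtrees for its inputs. Label the other internal nodes under the current node with the gate, and the other leaves with its neutral value. For a variable, pass one marked leaf upward in the same way. Finally, cut the first $n-1$ positions into cells with one variable each.

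An OR-of-pairs level with blocks of size $B$ costs a factor $4BH^2$ in marked leaves. Since the embedding must fail,
$$\sqrt{(n-1)/2}<\big(4K_0H^2\,(4KH^2)^\tau\big)^L .$$
Taking logarithms, and using $H\le p+1$ and $\log K_0=O(\log(Dp)+p/2^\tau)$, proves the inequality. For the last statement, take $\tau=\lceil\log p\rceil$. ∎

### C.2 Proof of Theorem 6.2

We use the following correlation bound [15, 27]. There is an absolute constant $C$ such that, if $f:\{0,1\}^N\to\{\pm1\}$ has an unbounded fan-in AND/OR/NOT circuit of size $S$ and depth $\Delta$, then its correlation $c$ with parity satisfies
$$c^2\le2\cdot2^{-N/(C\log S)^\Delta}.$$

By Section 3.1 with $q=2$, parity on $N=\Omega(n)$ bits is a CRQ on a fixed tree, in which each label depends on at most one bit. We may assume $L,T\le n$.

Whether position $i$ prefers $j$ to $j'$ is a function of $3w$ bits. Its new hidden vector, given the winner, is a function of $2w$ bits. Writing these functions as DNFs, as in [14], turns a forward pass into a circuit of depth $O(L)$ and size $2^{O(w)}$.

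Fix a sequence of $T$ tokens. The event that the transformer generates this sequence and then answers "odd" is an AND of checks on $T+1$ forward passes. It therefore also has depth $O(L)$ and size $2^{O(w)}$. There are at most $2^{Tw}$ sequences, so one of these events has probability at least $2^{-Tw-1}$. It contains only odd inputs, so its $\pm1$ indicator has correlation at least $2^{-Tw}$ with parity in absolute value. The correlation bound gives $2Tw+1\ge N/w^{O(L)}$. ∎
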